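# Misalignment Forces Low Kronecker Rank: Sharp Limits for Classifying Cyclically Shifted Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Kronecker product decomposition (SKPD) classifies images on the premise that the signal has low Kronecker rank. This study shows that misalignment between subjects makes the premise unnecessary. We consider two balanced classes in Gaussian noise, with images divided into $p$ cells of $d$ voxels. Every case carries the same arbitrary signal of norm at most $\tau$. It is cyclically shifted within a cell-sized window, according to an unknown law whose probabilities are $O(1/d)$.

For fixed $\tau$, replacing the signal by its best rank-$R$ Kronecker approximation changes the law of the data by $O(1/R)$ in Kullback–Leibler divergence, at any resolution. For fixed $\tau$ and $n\le pd$ subjects, the minimax excess logistic risk over all signals has exact order $\min\{1,\sqrt{(p+\log d)/n}\}$. For growing signals we find the risk itself. If $\tau\ge1$, $p=o(n)$, $n\tau^4=o(pd)$ and $\log d=O(p\log(n/p))$, the minimax excess misclassification error is
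$$\tfrac12\Phi\big(\tau-\sqrt{2\log(n/p)}\big)+o(1),$$
where $\Phi$ is the standard normal distribution function. Both minimax results have versions for signals confined to $s$ cells. Finally, for fixed $\tau$ and $n\le\min\{pd,p^{2-\epsilon}\}$, a polynomial-time algorithm attains the optimal non-sparse rate for the squared error of the class probability.

## 1 Introduction

A brain scan has far more voxels than a study has subjects, and corresponding structures do not occupy the same voxels in different scans. Tensor regression addresses the first difficulty by assuming a low-rank coefficient (Zhou, Li and Zhu, 2013). For aligned images some assumption is needed. With a bounded but otherwise arbitrary signal and far fewer subjects than voxels, no classifier improves on guessing in the worst case (see Ingster, Pouet and Tsybakov, 2009).

SKPD writes the coefficient as $\sum_{r\le R}A_r\otimes B_r$, where the sparse factors $A_r$ select cells and the factors $B_r$ describe their contents (Wu and Feng, 2023). Huang, Chen and Zhang (2025) extend it to classification and add a cyclically shifted view to cope with misalignment. Their theory assumes a low-rank truth, a restricted isometry property and a good initialization. They leave minimax optimality and the adaptive choice of dimensions to future work. Behind these questions lies a more basic one: why should a Kronecker model suit misaligned images at all?

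The closest theory concerns multi-reference alignment, where the goal is to recover a signal from randomly shifted copies (Bandeira, Niles-Weed and Rigollet, 2020; Dou, Fan and Zhou, 2024). Recovery is expensive. For a random signal of length $N$ and energy $\alpha\log N$, with $0<\alpha<1$, it takes $\Omega(N^{2-\alpha})$ copies (Romanov, Bendory and Ordentlich, 2021). General results on Gaussian mixtures also need a sample size at least linear in the dimension (Doss et al., 2023; Diakonikolas and Kane, 2024). Pooling over shifts has been studied for kernel methods (Misiakiewicz and Mei, 2022) and through bounds that grow with the norm of the input patches (Vardi, Shamir and Srebro, 2022). None of these works determines the cost of learning the best classifier for an arbitrary misaligned signal.

We determine that cost in a Gaussian signal-plus-noise model in which the shifts are spread over one cell. The results go in three directions.

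First, low Kronecker rank is a consequence of misalignment. For a signal of bounded norm, the tail of its Kronecker singular value decomposition is almost invisible in the data, even if the tail holds most of the energy.

Second, Kronecker classifiers that pool shifted views are minimax optimal over all signals. We obtain the rate for bounded signals when $n\le pd^2$. We also obtain the exact limiting excess error in a regime where $n$ lies between the number of cells and the number of voxels. There the critical sample size is about $pe^{\tau^2/2}$. In the example above it is $N^{\alpha/2+o(1)}$, uniformly over signals.

Third, for bounded signals and $n\le\min\{pd,p^{2-\epsilon}\}$, the optimal non-sparse rate in squared error is attained in polynomial time, with no initialization.

Section 2 describes the model and the procedures. Section 3 states the theorems, and Section 4 discusses their scope. All proofs are in the supplementary material. The study is theoretical and contains no simulations or data analysis.

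## 2 Methodology

### 2.1 Model Setup and Risk

Images are real tensors on $G=\mathbb Z_{D_1}\times\dots\times\mathbb Z_{D_m}$, with $D_k=p_kd_k$. Put $p=\prod p_k$, $d=\prod d_k$ and $N=pd$. Translates of the box $Q=\prod_k\{0,\dots,d_k-1\}$ divide $G$ into a grid of $p$ cells.

Let $\mathcal K(C)$ be the $p\times d$ matrix whose rows list the cells of $C$, so that $\mathcal K(A\otimes B)=\operatorname{vec}(A)\operatorname{vec}(B)^\top$. The Kronecker rank of $C$ is the rank of $\mathcal K(C)$. We write $|\cdot|$ for the Euclidean (Frobenius) norm and $(S_gC)(x)=C(x-g)$ for the cyclic shift.

We observe $n$ independent pairs $(y_i,X_i)$ with
$$X_i=y_i\,S_{g_i}C+Z_i. \tag{1}$$
Here $y_i\sim\mathrm{Bernoulli}(1/2)$, the shift $g_i\sim\mu$ is unobserved, and $Z_i$ has the standard Gaussian law $\gamma$. The three are independent, and both $C$ and $\mu$ are unknown. This adds a subject-level shift to the signal-plus-noise images simulated by Huang, Chen and Zhang (2025).

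Let $P_{C,\mu}$ be the law of $X$ given $y=1$. Its density $L$ with respect to $\gamma$, and the class probability $\eta(x)=\Pr(y=1\mid X=x)$, are
$$L(x)=\sum_g\mu(g)\exp\{\langle S_gC,x\rangle-|C|^2/2\},\qquad \eta=\frac{L}{1+L}. \tag{2}$$
Without shifts, (2) is a logistic regression with coefficient $C$.

For a new subject $(y,X)$, we measure the excess over the Bayes rule in three ways:
$$\mathcal E_{\log}(\hat\eta)=\mathbb E_X\,\mathrm{KL}\big(\mathrm{Ber}(\eta(X))\,\|\,\mathrm{Ber}(\hat\eta(X))\big),\qquad \mathcal E_{\rm sq}(\hat\eta)=\mathbb E_X(\hat\eta(X)-\eta(X))^2,$$
$$\mathcal E_{01}(\hat\phi)=\Pr(\hat\phi(X)\ne y)-\min_\phi\Pr(\phi(X)\ne y).$$
The first is the excess logistic loss. Pinsker's inequality gives $\mathcal E_{\log}\ge2\mathcal E_{\rm sq}$.

### 2.2 Cyclic-Shift Pooling in SKPD

A *pooled SKPD classifier of order $R$* has logit
$$\log\Big[\frac1R\sum_{v=1}^R\exp\big\{\langle C',S_{-g_v}X\rangle-|C'|^2/2\big\}\Big],\qquad C'=\sum_{r=1}^RA_r\otimes B_r, \tag{3}$$
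with $g_1,\dots,g_R\in Q$. Each term scores one shifted view of the image. The views share their factors and are combined by a soft maximum.

Theorem 1 supplies a finite list $\mathcal N_R$ of such classifiers, to which we apply two standard estimators. The *least-squares estimator* selects the member minimizing $\sum_i(y_i-\hat\eta(X_i))^2$. The *progressive mixture* starts from the uniform prior on $\mathcal N_R$ and averages the predictive probabilities obtained after $0,1,\dots,n$ observations. For misclassification error we clip the exponential in (3) and minimize the training error, as detailed in Section S3.

### 2.3 A Spectral Estimation Algorithm

Searching $\mathcal N_R$ takes exponential time, and Algorithm 1 avoids the search. It first finds a few strong frequency bands. Each describes a carrier wave times an envelope that varies on the scale of a cell, which is a smooth analogue of $A\otimes B$. It then estimates moment tensors in the resulting subspace, using the recursive compression of Liu and Li (2022) and Diakonikolas and Kane (2024).

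**Algorithm 1: Band-wise spectral classification**

1. **Input.** Take the data and the cell sides, with $n\ge3$. Set $R=\lceil n^{1/4}\rceil$ and $J=\lceil\log n/\log\log n\rceil$.
2. **Split.** From the images with $y_i=1$, form batch $0$ of size $\lfloor n/6\rfloor$ and batches $1,\dots,J+1$ of size $\lfloor n/(6J+6)\rfloor$. If this is impossible or a batch is empty, return $\hat\eta=1/2$.
3. **Select bands.** Let $\hat X$ be the unitary Fourier transform of $X$ on $G$. Cut the frequencies into boxes, called bands, with sides $\lceil p_k/(1000m)\rceil$. The last box on an axis may be shorter. For each band $I$, let $\hat\Sigma_I$ be the average of $\hat X_I\hat X_I^*-\mathrm{Id}$ over batch $0$, with top eigenvalue $\lambda_I$ and unit eigenvector $u_I$. Keep the $R$ bands with the largest $\lambda_I$.
4. **Project.** Multiply each kept $u_I$ by every monomial in the frequency of degree at most $\lceil\log_2n\rceil$ in each coordinate. Let $W$ be the real span of the real and imaginary parts of the inverse transforms, and $\Pi$ the projection on $W$. For each image in the remaining batches, form $w=\Pi X+i\zeta$ with a fresh standard Gaussian $\zeta\in W$.
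5. **Compress.** Set $V_0=\mathbb R$. For $j=1,\dots,J$, let $Y$ be the projection of $w^{\otimes j}/\sqrt{j!}$ on $V_{j-1}\otimes W$. Let $V_j$ be spanned by the $R$ leading eigenvectors of the real part of the average of $YY^\top$ over batch $j$.
6. **Estimate.** For $0\le j\le J$, let $\hat M_j$ be the real part of the average, over batch $J+1$, of the projection of $w^{\otimes j}$ on $V_j$.
7. **Return** $\hat\eta=\hat L_+/(1+\hat L_+)$, where $\hat L_+=\max(\hat L,0)$ and, for stored standard Gaussians $\zeta_1,\dots,\zeta_n\in W$,
$$\hat L(x)=\operatorname{Re}\frac1n\sum_{k=1}^n\sum_{j=0}^J\frac{\langle\hat M_j,(\Pi x+i\zeta_k)^{\otimes j}\rangle}{j!}.$$

When fewer than $R$ bands or eigenvectors exist, all are kept. The coordinates of $w^{\otimes j}$ in $V_{j-1}\otimes W$ are computed from those of $w^{\otimes(j-1)}$ in $V_{j-1}$, so no large tensor is formed. Fitting and prediction therefore take a number of arithmetic operations, Gaussian draws and eigendecompositions that is polynomial in $n$ and $N$.

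## 3 Theoretical Results

### 3.1 Key Assumptions

Let $1\le s\le p$, $\tau>0$ and $\kappa\ge1$. The class $\Theta(s,\tau,\kappa)$ consists of the pairs $(C,\mu)$ satisfying two conditions.

**(A1)** $|C|\le\tau$, and $C$ is nonzero on at most $s$ cells.

**(A2)** $\mu$ is supported on $Q$, and $\mu(g)\le\kappa/d$ for all $g$.

When $s=p$, (A1) restricts only the norm. Condition (A2) says that the cell size matches the range of the residual shifts. A window centered at zero reduces to $Q$ by translating $C$. No rank, smoothness or genericity of $C$ is assumed.

### 3.2 Low Kronecker Rank as a Consequence of Misalignment

**Theorem 1 (Automatic low rank).** There is a constant $c=c(m,\kappa,\tau)$ such that the following hold for every integer $R\ge1$.

(a) Let $(C,\mu)\in\Theta(s,\tau,\kappa)$, and let $C_R$ retain the $R$ leading singular components of $\mathcal K(C)$. Then
$$\mathrm{KL}(P_{C,\mu}\,\|\,P_{C_R,\mu})\le c/R.$$

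(b) There is a set $\mathcal N_R$ of classifiers (3), each with $|C'|\le\tau$ and at most $s$ active cells, such that every $(C,\mu)\in\Theta(s,\tau,\kappa)$ has a member with $\mathcal E_{\log}\le c/R$. For a constant $c_m$ depending only on $m$,
$$\log\#\mathcal N_R\le s\log(ep/s)+c_mR\,\{s+\log(e+d/R)\}. \tag{4}$$

**Remark 1.** The theorem does not say that $C_R$ is close to $C$. If $\mathcal K(C)$ has many equal singular values, $C_R$ holds almost none of the energy. The omitted part is invisible because it is weakly correlated with every fixed pattern once it is randomly shifted.

### 3.3 Minimax Optimality of the Pooled SKPD Classifier

**Theorem 2 (Minimax rate).** Fix $m$, $\kappa\ge1$ and $\tau>0$, and let $\mathcal E$ be $\mathcal E_{\log}$ or $\mathcal E_{\rm sq}$. For $1\le n\le sd^2$, put $\ell=\log(esd^2/n)$. Then
$$\inf_{\hat\eta}\sup_{\Theta(s,\tau,\kappa)}\mathbb E\,\mathcal E(\hat\eta)\asymp\min\Big\{1,\ \sqrt{\frac{s+\ell}{n}}+\frac{s\log(ep/s)}{n}\Big\},$$
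with constants depending only on $m,\kappa,\tau$. For $R=\lceil\sqrt{n/(s+\ell)}\,\rceil$, the progressive mixture attains this rate in $\mathcal E_{\log}$, and least squares attains it in $\mathcal E_{\rm sq}$. The lower bound holds even if $\mu$ is known to be uniform on $Q$.

**Remark 2 (Interpretation).** For $s=p$ and $n\le N$, the rate is $\min\{1,\sqrt{(p+\log d)/n}\}$. Higher resolution within a cell thus costs only a logarithm. The theorem also prescribes the dimensions of the decomposition: the cell should match the range of the shifts, and the rank should grow like $\sqrt{n/(s+\ell)}$.

The constants above depend on $\tau$. The next theorem lets $\tau$ grow and identifies the risk exactly.

**Theorem 3 (Exact minimax error).** Fix $m$ and $\kappa\ge1$. Consider any sequence of problems with $\tau\ge1$ and
$$s\log(ep/s)=o(n),\qquad \log d=O\big(s\log(n/s)\big),\qquad n\tau^4=o(sd). \tag{5}$$
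Then
$$\inf_{\hat\phi}\sup_{\Theta(s,\tau,\kappa)}\mathbb E\,\mathcal E_{01}(\hat\phi)=\frac12\,\Phi\Big(\tau-\sqrt{2\log(n/s)}\Big)+o(1).$$
The value is attained by minimizing the training error over pooled SKPD classifiers of order $(n/s)^{1-o(1)}$ with a clipped exponential.

**Remark 3.** Suppose that (5) holds, $\tau\to\infty$ and $n=s\exp(\tau^2/2+z\tau)$ for fixed $z$. Then the minimax excess error tends to $\Phi(-z)/2$. The transition occurs at about $e^{\tau^2/2}$ subjects per active cell, where $\tau^2/2$ is the divergence between the two classes before misalignment. For aligned images, the last condition in (5) is enough to prevent any rule from improving on guessing in the worst case. This follows from the last step of Section S3, applied with single voxels as boxes.

### 3.4 Properties of the Estimators

**Theorem 4 (Polynomial time).** Fix $m,\kappa,\tau$ and $\epsilon>0$. There is a constant $c$, depending only on these, such that Algorithm 1 satisfies
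$$\sup_{\Theta(p,\tau,\kappa)}\mathbb E\,\mathcal E_{\rm sq}(\hat\eta)\le c\Big(\sqrt{\frac{p+\log d}{n}}+n^{-1/4+\epsilon}\Big).$$
In particular, it attains the rate of Theorem 2 for $s=p$ whenever $n\le\min\{N,(p+\log d)^{2/(1+4\epsilon)}\}$.

The algorithm does not use $\tau$ or $\kappa$. Its output need not have the form (3).

**Remark 4 (Views must be pooled nonlinearly).** A sum of SKPD scores over any number of views, as in the original cyclic-shift model, is linear in $X$. Let $d_1\ge2$, let $\mu$ be uniform, and let $C(x)$ be proportional to $\cos(2\pi x_1/d_1)$ with $|C|=\tau$. This signal has Kronecker rank one. Both class means vanish, so by Jensen's inequality every affine logit has logistic risk at least $\log2$. Yet all shifts of $C$ lie on one circle of radius $\tau$, so the Bayes risk tends to zero as $\tau\to\infty$.

**Remark 5 (Signal regions).** The least-squares estimator is a single model with at most $s$ active cells. By Lemma 2(d), it estimates the mean case image $\mathbb E S_gC$ in squared norm at the rate of Theorem 2. The same rate therefore bounds the expected energy of that image outside the selected cells enlarged by $Q$.

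**Remark 6 (Correlated noise and local deformations).** A known nonsingular noise covariance that is stationary on $G$ commutes with shifts. After whitening, all four theorems apply with $s=p$ and with $\tau$ bounding the Mahalanobis norm. No condition number enters.

Suppose instead that $S_gC$ is replaced by $\Psi S_gC$. Let $\Psi$ be independent of $g$, with an unknown law on a known finite set $\mathcal G$ of orthogonal maps. An example is a separate cyclic shift inside every cell. Lemma 1 holds conditionally on $\Psi$, and the views in Lemma 3 become pairs $(\Psi_v,g_v)$. The upper bound of Theorem 2 then holds with $\log\#\mathcal G$ added to $s+\ell$.

## 4 Discussion and Conclusion

Under model (1) and condition (A2), the part of a bounded signal that remains useful for classification has a low-rank Kronecker description. Classifiers built on that description are minimax optimal over arbitrary signals in the ranges of Theorems 2 and 3. This justifies SKPD without requiring any belief about the shape of the signal.

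The benchmark is the best classifier for the misaligned population. Misalignment lowers the accuracy of that classifier, and nothing here restores the lost accuracy or recovers $C$ itself. The model also has Gaussian noise, balanced classes and no anatomical background that moves with the subject. Two computational questions remain open: whether the exact limit of Theorem 3 can be attained in polynomial time, and whether the sparse rate of Theorem 2 can.

## Supplementary Material

Write $\|\cdot\|_q$ for the norm of $L^q(\gamma)$. Constants in $\lesssim$ depend only on $m,\kappa,\tau$, except in Section S3, where they do not depend on $\tau$.

### S1 Proof of Theorem 1

The argument follows the pattern of the regularity lemmas of Frieze and Kannan (1999) and Green (2005). Lemma 3 combines a constructive form of the dual Sudakov bound (Pajor and Tomczak-Jaegermann, 1986) with Maurey's sampling argument (Pisier, 1981). The comparison of Gaussian mixtures through moment tensors follows Bandeira, Niles-Weed and Rigollet (2020).

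Let $\Gamma=\prod_k\mathbb Z_{2d_k}$. For $\xi\in\Gamma$, let $\cos_\xi,\sin_\xi\in\mathbb R^Q$ be the cosine and sine of $\pi\sum_k\xi_kx_k/d_k$. Let $\mathcal B$ consist of the nonzero vectors among these, normalized to unit length. Then $\#\mathcal B\le2^{m+1}d$. Define the seminorm
$$[U]=\max_{b\in\mathcal B}|\mathcal K(U)b|\le\|\mathcal K(U)\|_{\rm op}.$$

**Lemma 1.** Under (A2), all tensors $U,V$ satisfy $\mathbb E\langle S_gU,V\rangle^2\le2^m\kappa\,[U]^2|V|^2$.

*Proof.* Let $t_j$ be the corner of cell $j$, and identify $\Gamma$ with $\prod_k\{0,\dots,2d_k-1\}$. On $\Gamma$ put $u_j(x)=U(t_j+x)1_Q(x)$ and $v_j(x)=V(t_j+x)$. Then $\sum_j|v_j|^2=2^m|V|^2$.

For $g\in Q$, the number $\langle S_gU,V\rangle$ equals the cyclic correlation $F(g)=\sum_j\sum_{x\in\Gamma}u_j(x)v_j(x+g)$. Using the unitary Fourier transform on $\Gamma$, Parseval's identity and Cauchy–Schwarz give
$$\sum_{g\in\Gamma}F(g)^2=\#\Gamma\sum_\xi\Big|\sum_j\overline{\hat u_j(\xi)}\,\hat v_j(\xi)\Big|^2\le2^m|V|^2\max_\xi\ \#\Gamma\sum_j|\hat u_j(\xi)|^2.$$
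The quantity being maximized is $|\mathcal K(U)\cos_\xi|^2+|\mathcal K(U)\sin_\xi|^2$, which is at most $d[U]^2$. Multiplying by $\kappa/d$ proves the lemma. ∎

Let $H_j(x)=\mathbb E(x+i\zeta)^{\otimes j}$, with $\zeta\sim\gamma$, be the Hermite tensors. Functions $\langle T,H_j\rangle$ of different degrees are orthogonal. Moreover $\|\langle T,H_j\rangle\|_2^2\le j!\,|T|^2$, with equality for symmetric $T$. If $\theta$ is a bounded random tensor independent of $Z$, then $\theta+Z$ has $\gamma$-density
$$L=\sum_{j\ge0}\langle M_j,H_j\rangle/j!,\qquad M_j=\mathbb E\,\theta^{\otimes j}. \tag{6}$$

**Lemma 2.** (a) If $\mathbb E\langle\Delta,v\rangle^2\le\varepsilon$ for all unit $v$, then $|\mathbb E\,\Delta\otimes T|^2\le\varepsilon\,\mathbb E|T|^2$ for every random tensor $T$.

Now let $|\theta|,|\theta'|\le\tau$. Denote their moments by $M_j,M_j'$, their densities (6) by $L,L'$, and their class probabilities by $\eta,\eta'$.

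(b) If $\Delta=\theta-\theta'$ satisfies the hypothesis of (a), then $|M_j-M_j'|^2\le j^2\tau^{2j-2}\varepsilon$.

(c) $\mathrm{KL}(L\gamma\,\|\,L'\gamma)\le e^{3\tau^2/2}\sum_j3^j|M_j-M_j'|^2/j!$.

(d) $|M_1-M_1'|+|M_2-M_2'|\lesssim\|\eta-\eta'\|_2$.

*Proof.* (a) For scalar $T$, we have $|\mathbb E\,T\Delta|=\sup_{|v|=1}\mathbb E\,T\langle\Delta,v\rangle\le\sqrt{\varepsilon\,\mathbb ET^2}$. Square and sum over the coordinates of $T$.

(b) Telescope $\theta^{\otimes j}-\theta'^{\otimes j}$ into $j$ terms, each containing one factor $\Delta$, and apply (a).

(c) The divergence is at most
$$\int\frac{(L-L')^2}{L'}\,d\gamma\le\|L-L'\|_4^2\,\|1/L'\|_2.$$
Jensen's inequality gives $\|1/L'\|_2\le e^{3\tau^2/2}$. Nelson's (1973) inequality states that $\|\sum_jf_j\|_4^2\le\sum_j3^j\|f_j\|_2^2$ for Hermite components $f_j$ of degree $j$. Apply it to (6).

(d) For $j\le2$ and a unit tensor $T$,
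$$\langle T,M_j-M_j'\rangle=\int\langle T,H_j\rangle(1+L)(1+L')(\eta-\eta')\,d\gamma.$$
Apply Hölder's inequality with exponents $4,8,8,2$, together with Nelson's inequality and $\|L\|_8,\|L'\|_8\le e^{7\tau^2/2}$. ∎

**Lemma 3.** There is a list $\mathcal L_R$ of tuples $(U',g_1,\dots,g_R)$ whose size obeys (4). Each $U'$ has norm at most one, Kronecker rank at most $R$ and at most $s$ active cells, and each $g_v$ lies in $Q$. For every $(U,\mu)\in\Theta(s,1,\kappa)$ and all weights $a_j\ge0$, some tuple satisfies
$$\sum_ja_j\Big|\mathbb E(S_gU)^{\otimes j}-\frac1R\sum_v(S_{g_v}U')^{\otimes j}\Big|^2\le\frac{10\cdot2^m\kappa}{R}\sum_jj^2a_j. \tag{7}$$

*Proof.* Fix $s$ cells and a $1/2$-net $\mathcal A$ of the unit sphere of $\mathbb R^s$ with $\#\mathcal A\le5^s$. Put $\rho=R^{-1/2}$. All tensors below are supported on these cells, and distances refer to $[\cdot]$.

If $[T]>\rho$, some $a\in\mathcal A$ and $b\in\mathcal B$ satisfy $\langle T,a\otimes b\rangle>\rho/2$. Subtracting $(\rho/2)\,a\otimes b$ then lowers $|T|^2$ by more than $1/(4R)$. Hence every tensor of norm at most one is within $\rho$ of a sum of at most $4R$ such terms. The number of these sums is at most
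$$\binom{5^s\#\mathcal B+4R}{4R}\le\{e(1+5^s\#\mathcal B/(4R))\}^{4R}.$$

For each sum choose, if possible, a tensor $U'$ within $\rho$ of it that has norm at most one and rank at most $R$. Do this for each of the $\binom ps$ sets of cells. Pair every $U'$ with every multiset of $R$ shifts, of which there are at most $\{e(1+d/R)\}^R$. This gives (4).

The truncated singular value decomposition $U_R$ satisfies $[U-U_R]\le\rho$, because the $(R+1)$th singular value is at most $\rho$. It has norm at most one and no new active cells. So it is within $\rho$ of one of the sums, and the tensor $U'$ chosen for that sum satisfies $[U-U']\le3\rho$. Lemmas 1 and 2(b) give
$$|\mathbb E(S_gU)^{\otimes j}-\mathbb E(S_gU')^{\otimes j}|^2\le9\cdot2^m\kappa j^2/R.$$
Now draw $g_1,\dots,g_R$ independently from $\mu$. This adds a variance of at most $1/R$ for each $j\ge1$, and none for $j=0$. Thus (7) holds in expectation, and hence for some draw. ∎

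*Proof of Theorem 1.* Since $[C-C_R]\le\tau/\sqrt R$, part (a) follows from Lemmas 1, 2(b) and 2(c).

For (b), let $\mathcal N_R$ consist of the classifiers (3) with $C'=\tau U'$, as the tuple ranges over $\mathcal L_R$. Apply (7) to $U=C/\tau$ with $a_j=(3\tau^2)^j/j!$, and then Lemma 2(c). By the chain rule, $\mathcal E_{\log}$ is at most the divergence between the joint laws of $(y,X)$. That divergence is half the divergence between the laws of the cases. ∎

### S2 Proof of Theorem 2

Put $R_*=\sqrt{n/(s+\ell)}$. Since $(d/R_*)^2=e^{\ell-1}(1+\ell/s)$ and $\ell\ge1$,
$$e^{(\ell-1)/2}\le d/R_*\le e^\ell. \tag{8}$$

**Upper bound.** For a finite list $\mathcal N$, the progressive mixture satisfies
$$\mathbb E\,\mathcal E_{\log}\le\min_{\mathcal N}\mathcal E_{\log}+\frac{\log\#\mathcal N}{n+1}.$$
Indeed, the cumulative log loss of the Bayes predictions exceeds that of any member by at most $\log\#\mathcal N$, and the loss is convex (Yang and Barron, 1999). Least squares satisfies
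$$\mathbb E\,\mathcal E_{\rm sq}\le2\min_{\mathcal N}\mathcal E_{\rm sq}+O\Big(\frac{1+\log\#\mathcal N}{n}\Big)$$
(Györfi et al., 2002, Theorem 7.1).

By Theorem 1 and (8), both bounds are $\lesssim1/R+R(s+\ell)/n+s\log(ep/s)/n$. For $R_*\ge1$ the first two terms are $\lesssim1/R_*$. Both risks are also always $\lesssim1$, by Lemma 2(c) and convexity. This proves the upper bound.

**Lower bound.** Let $\mu$ be uniform on $Q$, and write $M_j(U)=\mathbb E(S_gU)^{\otimes j}$. Since $X$ has density $(1+L)/2$, we have $\mathcal E_{\log}\ge2\mathcal E_{\rm sq}\ge\|\hat\eta-\eta\|_2^2$.

*Step 1: locating the cells.* For tensors $C$ that are constant on cells,
$$|M_1(C)|^2\ge3^{-m}|C|^2.$$
To see this, consider one axis, with cell values $A_j$. The value of $M_1(C)$ at position $x$ of cell $j$ is $\alpha A_j+(1-\alpha)A_{j-1}$, where $\alpha=(x+1)/d_k$. For fixed $x$, this vector has norm at least $|2\alpha-1|\,|A|$. The average of $(2\alpha-1)^2$ over $x$ is at least $1/3$. The general map is a tensor product of these maps.

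The sparse Varshamov–Gilbert lemma gives at least two $s$-sparse unit vectors in $\mathbb R^p$, with mutual distances $\gtrsim1$ and log-cardinality $\gtrsim s\log(ep/s)$. Use them as cell values, scaled so that $|C|=t$. The divergence between the resulting sample laws is at most $nt^2$. By Lemma 2(d), the class probabilities are $\gtrsim t$ apart.

Let $t^2$ be a small multiple of $\min\{1,s\log(ep/s)/n\}$. Fano's inequality, or the two-point bound when the cardinality is bounded, shows that the risk is $\gtrsim t^2$ (Tsybakov, 2009, Chapter 2).

*Step 2: a prior for the square-root term.* Let $\beta=2^{-m-1}$, and let $\nu_0\ge2^m$ be a large integer depending only on $m$. If $d<4\nu_0$, then $s/n\ge d^{-2}$ and Step 1 already gives a constant lower bound. Otherwise set
$$R=\max\{1,\lfloor R_*/(4\nu_0)\rfloor\},\qquad \nu=\lfloor d/(4R)\rfloor.$$
Then $\nu\ge\nu_0$ because $R_*\le d$. Also
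$$n\lesssim R^2(s+\log\nu). \tag{9}$$
For $R_*\ge1$ this follows from $\nu\ge d/(8R_*)$ and (8). For $R_*<1$ it follows from $n<s+\log(esd^2)$ and $\nu\ge d/8$. It remains to show that the risk is $\gtrsim1/R$.

The group $\prod_k\mathbb Z_{d_k}$ has at least $(d-2^m)/2\ge R\nu$ frequency pairs $\{\xi,-\xi\}$ with $\xi\ne-\xi$. Form $R$ disjoint groups of $\nu$ pairs, and draw $\xi_r$ uniformly from group $r$, independently over $r$. Write $\xi\cdot x=2\pi\sum_k\xi_kx_k/d_k$.

Place each of $\sqrt{2/d}\cos(\xi_r\cdot x)$ and $\sqrt{2/d}\sin(\xi_r\cdot x)$ on each of $s$ fixed cells. This gives $q=2Rs$ orthonormal tensors $e_i$. With independent uniform signs $\sigma_i$, put
$$U=q^{-1/2}\sum_i\sigma_ie_i,\qquad C=tU,$$
where $t\le\min(1,\tau)$ is a small constant.

*Step 3: the data are weakly informative.* Let $f=\langle S_gU,S_{g'}U\rangle$ for independent shifts $g,g'$. Then
$$\chi^2(P_{C,\mu}\|\gamma)=\mathbb E_{g,g'}e^{t^2f}-1\le t^2\,\mathbb E_{g,g'}f+t^4\,\mathbb E_{g,g'}f^2.$$
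Average over the signs. The first moment becomes $q^{-1}\sum_i|M_1(e_i)|^2$. The sum is at most the corresponding sum over all $sd$ voxel indicators, each of which contributes $1/d$. So $\mathbb Ef\le1/(2R)$.

For the second moment, let $T_{ii'}=\langle S_ge_i,S_{g'}e_{i'}\rangle$ and $h=g-g'$. Then
$$\mathbb E_\sigma f^2\le\frac{(\operatorname{tr}T)^2+2|T|^2}{q^2},\qquad|T|^2\le q,\qquad \operatorname{tr}T=2s\,\frac{\#(Q\cap(Q+h))}{d}\sum_r\cos(\xi_r\cdot h).$$
The shift $h$ is uniform modulo $(d_1,\dots,d_m)$, so the last sum has mean square $R/2$. Hence $\mathbb Ef^2\le3/(2R)$, and
$$\mathbb E\,\chi^2(P_{C,\mu}\|\gamma)\le2t^2/R. \tag{10}$$

*Step 4: the second moment is concentrated.* Let $S_g^\circ$ shift cyclically inside each cell, and put $Y=\mathbb E_g\langle S_gU,S_g^\circ U\rangle\le1$. Consider a voxel $x$ in an active cell. If $x-g$ is in the same cell, the two shifts agree at $x$, and their product has prior mean $1/(sd)$. Otherwise the prior mean is zero.

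The first case covers a fraction at least $2^{-m}$ of the pairs $(x,g)$. Thus $\mathbb EY\ge2\beta$, and the event $\mathcal H=\{Y\ge\beta\}$ has prior probability at least $\beta$.

The tensors $S_g^\circ U$ span a space of dimension at most $2R$. Let $\Pi_U$ project on it. For $U\in\mathcal H$,
$$\langle\Pi_U,M_2(U)\rangle=\mathbb E_g|\Pi_US_gU|^2\ge Y^2\ge\beta^2.$$

*Step 5: small balls have small prior mass.* Fix $U\in\mathcal H$, and let $U'$ be drawn from the prior. Suppose that
$$|M_2(U')-M_2(U)|\le\beta^2/(2\sqrt{2R}). \tag{11}$$
Then $\langle U',\Omega U'\rangle\ge\beta^2/2$, where $\Omega=\mathbb E_gS_g^\top\Pi_US_g$. This matrix satisfies $0\preceq\Omega\preceq\mathrm{Id}$ and $\operatorname{tr}\Omega\le2R$.

The eigenvectors of $\Omega$ with eigenvalue above $\beta^2/4$ span a space of dimension at most $8R/\beta^2$. The projection of $U'$ on that space has norm at least $\beta/2$. Consequently $\langle U',v\rangle\ge\beta/4$ for some $v$ in a fixed net of at most $5^{8R/\beta^2}$ unit vectors.

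We bound the probability of this last event, for fixed $v$, in two ways. Hoeffding's inequality gives $\exp(-\beta^2Rs/16)$.

For the second bound, let $v_\xi$ be the projection of $v$ on the $2s$ tensors of frequency $\xi$. Then $\langle U',v\rangle\le R^{-1/2}\sum_r|v_{\xi_r}|$. Call $\xi$ heavy if $|v_\xi|^2>\beta^2/(64R)$. There are at most $64R/\beta^2$ heavy frequencies. The other frequencies contribute at most $\beta/8$, while $k$ heavy ones contribute at most $\sqrt{k/R}$. So at least $\beta^2R/64$ heavy frequencies must be drawn.

The number drawn is a sum of independent indicators with mean at most $64R/(\beta^2\nu)$. For large $\nu_0$, Chernoff's bound gives probability at most
$$\{4096e/(\beta^4\nu)\}^{\beta^2R/64}\le\nu^{-\beta^2R/128}.$$

Take the geometric mean of the two bounds, sum over the net and divide by $\Pr(\mathcal H)$. For large $\nu_0$, the probability of (11) under the prior conditioned on $\mathcal H$ is at most $e^{-\Lambda}$, where
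$$\Lambda=\beta^2R(s+\log\nu)/512\ge4\log2.$$

*Step 6: conclusion.* Use the conditioned prior. By Lemma 2(d) and Step 5, every $L^2(\gamma)$-ball of radius $r=c't^2/\sqrt R$ contains $\eta$ with probability at most $e^{-\Lambda}$, provided $c'$ is small. The generalized Fano inequality (Chen, Guntuboyina and Zhang, 2016) then gives
$$\Pr(\|\hat\eta-\eta\|_2\le r)\le(\mathcal I+\log2)/\Lambda,$$
where $\mathcal I$ is the mutual information between $U$ and the sample. By (10), $\mathcal I\le nt^2/(\beta R)$. By (9), this is at most $\Lambda/4$ for a small constant $t$. The risk is therefore $\gtrsim r^2\gtrsim1/R$. ∎

### S3 Proof of Theorem 3

Put $u=\sqrt{2\log(n/s)}$, which tends to infinity by (5).

**Upper bound.** We truncate the likelihood ratio, as is usual in sparse detection problems. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $0\le t\le2u$, define
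$$F^t(z)=e^{tz-t^2/2}\,\chi\big(\sqrt u\,(z-u)+2\big).$$
On the support of $F^t$ we have $z\le u-u^{-1/2}$, and hence
$$e^{tz-t^2/2}\le e^{(u-u^{-1/2})^2/2}\le2(n/s)e^{-\sqrt u}.$$
Let $F_j$ be the coefficients of $F^t$ in the orthonormal Hermite basis. The operator $F\mapsto F''-zF'$ multiplies the $j$th coefficient by $-j$. Applied to $F^t$, it gives a function that vanishes off the support and is $\lesssim u^2(1+|z|)e^{tz-t^2/2}$ in absolute value. Therefore
$$\sum_jj^2F_j^2\lesssim u^6(n/s)e^{-\sqrt u}. \tag{12}$$

For $|U|\le1$ and a standard normal $\zeta$, Mehler's formula gives
$$F^t_U(x):=\mathbb E_\zeta F^t\big(\langle U,x\rangle+\sqrt{1-|U|^2}\,\zeta\big)=\sum_jF_j\frac{\langle U^{\otimes j},H_j(x)\rangle}{\sqrt{j!}}. \tag{13}$$
Set $R=\lceil(n/s)e^{-\sqrt u/2}\rceil$. Let $\mathcal F$ contain the constant rule $0$ and all rules
$$1\Big\{\frac1R\sum_vF^t_{S_{g_v}U'}(x)>1\Big\},\qquad(U',g_1,\dots,g_R)\in\mathcal L_R,\quad t\in u^{-1}\mathbb Z\cap[0,2u].$$
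By (4) and (5), $n^{-1}\log\#\mathcal F\le o(1)+O(u^2e^{-\sqrt u/2})=o(1)$. By Hoeffding's inequality, minimizing the training error over $\mathcal F$ gives expected excess error at most $\min_{\mathcal F}\mathcal E_{01}+o(1)$.

If $\tau>2u$, the constant rule has excess at most $1/2=\Phi(\tau-u)/2+o(1)$. Otherwise write $C=|C|U$, where $|U|=1$ and $U$ has at most $s$ active cells. Choose a grid point $t$ with $0\le|C|-t\le1/u$. Let $L^t$ be the density (2) for the signal $tU$, and let $f=\mathbb E_gF^t_{S_gU}$. Then $\|L-L^t\|_1\le1/u$ and $f\le L^t$, with
$$\|L^t-f\|_1\le\Pr(t+\zeta>u-2u^{-1/2})\le\Phi(\tau-u)+o(1).$$

Apply (7) with $a_j=F_j^2$. By (12) and (13), one of the averages $f'$ defining $\mathcal F$ satisfies $\|f-f'\|_2^2\lesssim u^6e^{-\sqrt u/2}=o(1)$. The rules $1\{f'>1\}$ and $1\{L>1\}$ can disagree only where $|L-1|\le|L-f'|$. Hence
$$\mathcal E_{01}(1\{f'>1\})\le\tfrac12\|L-f'\|_1\le\tfrac12\Phi(\tau-u)+o(1),$$
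uniformly over $\Theta(s,\tau,\kappa)$.

**Lower bound.** Let $\mu$ be uniform on $Q$. Put $a=\min\{u,sd/(n\tau^4)\}$ and $R_0=an\tau^4/s$. Then $a\to\infty$ and $R_0\le d$.

Choose integers $1\le r_k\le d_k$ whose product $R$ lies in $[R_0/2,R_0]$. They exist because raising one $r_k$ by one at most doubles the product. Cut side $k$ of a cell into $r_k$ intervals with lengths between $d_k/(2r_k)$ and $2d_k/r_k$. This divides $s$ fixed cells into $q=sR$ boxes, with normalized indicators $e_i$. For independent uniform signs $\sigma_i$, let $U=q^{-1/2}\sum_i\sigma_ie_i$ and $C=\tau U$.

*The Bayes error.* Every entry of $U$ has square at most $2^m/(sd)$. A one-voxel shift along axis $k$ changes at most $2sdr_k/d_k$ entries. Consequently, if $|h_k|\le d_k/(r_k\tau u)$ for all $k$, then $|S_hU-U|^2\lesssim1/(\tau u)$.

A grid of at most $K=R(2\tau u)^m$ shifts approximates every $g\in Q$ to this accuracy. Declare a case when $\langle S_gU,X\rangle>\sqrt{2\log K}$ for some $g$ in the grid. The false positive rate is at most $K\Phi(-\sqrt{2\log K})=o(1)$. The power is at least $\Phi(\tau-O(1/u)-\sqrt{2\log K})$.

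Now $2\log K\le u^2+O(\log(\tau u))$. If $\tau\le u^2$, this gives $\sqrt{2\log K}\le u+o(1)$. If $\tau>u^2$, the power tends to one. In both cases, and for all signs, the Bayes error is at most
$$\tfrac12-\tfrac12\Phi(\tau-u)+o(1). \tag{14}$$

*The error of a learned rule.* Reveal all shifts, including that of the new subject. This can only help, and the images can then be aligned. Given the training data, the signs are independent, with posterior means $\bar\sigma_i$. The information in the data about one sign is at most $n\tau^2/(2q)$. Pinsker's inequality therefore gives $\mathbb E\bar\sigma_i^2\le n\tau^2/q$.

The predictive law $\bar P$ of a new case is a product over the directions $e_i$ and their orthogonal complement. Bounding each divergence by the $\chi^2$ divergence gives
$$\mathbb E\,\mathrm{KL}(\bar P\|\gamma)\le\sum_i\big\{\cosh(\tau^2/q)-1+\mathbb E\bar\sigma_i^2\sinh(\tau^2/q)\big\}\lesssim\frac{n\tau^4}{q}\le\frac2a.$$
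Thus every rule has average error at least $1/2-o(1)$. Subtracting (14) completes the proof. ∎

### S4 Proof of Theorem 4

Put $\delta=\sqrt{(p+\log d)/n}$. Since $\mathcal E_{\rm sq}\le1$, we may assume that $\delta\le1$ and that $n$ is large. The batches then exist except with exponentially small probability.

*Step 1: estimating the bands.* There are $\lesssim d$ bands, each containing at most $p$ frequencies. Let $\Sigma_I=\mathbb E\hat\Sigma_I$ and $\Delta=\max_I\|\hat\Sigma_I-\Sigma_I\|_{\rm op}$.

The vectors $\hat X_I$ have sub-Gaussian norm $\lesssim1$. For such vectors, the sample second moment has operator-norm error $\lesssim\sqrt{(p+t)/n}+(p+t)/n$ with probability at least $1-2e^{-t}$ (Vershynin, 2012, Remark 5.40). A union bound gives $\mathbb E\Delta\lesssim\delta$.

Fix a band with lowest corner $\omega^I$, and let $f=\hat C|_I$. Use the coordinates $z_k=1000m(\omega_k-\omega^I_k)/p_k\in[0,1]$. Up to a constant phase, the transform of $S_gC$ on $I$ is the pointwise product $e_gf$, where
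$$e_g(z)=\exp\Big\{-2\pi i\sum_k\frac{z_kg_k}{1000\,m\,d_k}\Big\}.$$
For $g\in Q$, we have $|e_g-1|\le1/50$ on the complex polydisc $|z_k|\le2$. Since $\Sigma_I=\mathbb E(e_gf)(e_gf)^*$, its top eigenvalue lies between $0.9|f|^2$ and $|f|^2$.

The band energies sum to at most $\tau^2$. So a discarded band has $\lambda_I\le\tau^2/R+\Delta$, and hence $|f|^2\lesssim\Delta+1/R$.

Consider next a kept band with $|f|^2>100\Delta$. Here $u_I^*\Sigma_Iu_I\ge0.88|f|^2$, which forces $|f^*u_I|\ge0.9|f|$. We can write
$$\Sigma_Iu_I=\varphi f,\qquad\varphi(z)=\mathbb E\big[e_g(z)\,(e_gf)^*u_I\big].$$
On the polydisc, $|\varphi-f^*u_I|\le|f|/25$, and so $|\varphi|\ge|f|/2$. Define $\tilde f=\lambda_Iu_I/\varphi$. Since $|\Sigma_Iu_I-\lambda_Iu_I|\le\Delta$,
$$|f-\tilde f|^2\le4\Delta^2/|f|^2\le\Delta.$$
The function $\lambda_Ie_g/\varphi$ is holomorphic and bounded by $3|f|$ on the polydisc. By Cauchy's estimates, its Taylor polynomial of degree $\lceil\log_2n\rceil$ in each variable has error $\lesssim|f|/n$ on $[0,1]^m$. Thus $e_g\tilde f$ is within $O(|f|/n)$ of the span of the polynomial multiples of $u_I$ used by the algorithm.

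Let $\tilde C$ have transform $\tilde f$ on these bands and zero elsewhere, and put $T=C-\tilde C$. We have shown that $\max_I|\hat T_I|^2\lesssim\Delta+1/R$. We have also shown that $|\langle S_g\tilde C,v\rangle|\lesssim1/n$ for all $g\in Q$ and all real unit $v\perp W$.

*Step 2: the projection loses little.* Write $\langle S_gT,v\rangle=\sum_\omega b_\omega\chi_\omega(g)$, where the $\chi_\omega$ are the characters of $G$ and $|b_\omega|=|\hat T(\omega)\hat v(\omega)|$.

Let $I_0$ be the band at the origin, so that $N/\#I_0\lesssim d$. The average of $\chi_\omega$ over $I_0$ is within $1/50$ of one on $Q$. Multiplying by this average and applying Parseval's identity on $G$ gives
$$\sum_{g\in Q}|\langle S_gT,v\rangle|^2\le\frac{2N}{(\#I_0)^2}\sum_\omega\Big(\sum_{\omega'\in\omega-I_0}|b_{\omega'}|\Big)^2\lesssim d\sum_I|\hat T_I|^2|\hat v_I|^2.$$
The last step uses Cauchy–Schwarz and two counts. Each set $\omega-I_0$ meets at most $3^m$ bands, and each band meets at most $2^m\#I_0$ such sets.

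By (A2), it follows that $\mathbb E_g\langle S_gC,v\rangle^2\lesssim\Delta+1/R$ for unit $v\perp W$. Let $\theta=\Pi S_gC$, with moments $M_j$ and density $L_W$ as in (6). Lemma 2(b) yields
$$\mathbb E\|L-L_W\|_2^2\lesssim\delta+1/R. \tag{15}$$

*Step 3: moments of the complex samples.* Condition on $W$. Then $w=\theta+\sqrt2\,\xi$, where $\xi$ is a standard complex Gaussian vector. Homogeneous polynomials in $\xi$ of different degrees are orthogonal, and $\mathbb E|\langle T,\xi^{\otimes k}\rangle|^2\le k!\,|T|^2$ for every tensor $T$. Therefore $\mathbb Ew^{\otimes j}=M_j$, and
$$\mathbb E|\langle T,w^{\otimes j}\rangle|^2\le\sum_k\binom jk^22^kk!\,\tau^{2(j-k)}|T|^2\le e^{\tau^2}3^jj!\,|T|^2. \tag{16}$$
Condition also on $V_{j-1}$. For a real unit vector $a$, apply (16) to $a^{\otimes k}$. For $k\le4$ and $j\le J$, the vector $Y$ of the algorithm satisfies
$$\mathbb E|\langle a,Y\rangle|^{2k}\le e^{\tau^2}(3k)^{jk}=n^{o(1)}. \tag{17}$$

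*Step 4: the compression loses little.* Let $\Omega_j=\mathbb EYY^\top$, and let $\hat\Omega_j$ be its estimate in the algorithm. The matrix $\Omega_j$ is the compression of $\mathbb E\,\theta^{\otimes j}(\theta^{\otimes j})^\top/j!$ to $V_{j-1}\otimes W$. It is positive semidefinite with trace at most $\tau^{2j}/j!$. Its dimension is $q\le R\dim W\le n^{1/2+o(1)}$.

For independent centered $q\times q$ matrices $A_i$, Tropp (2016, Theorem I) gives
$$\mathbb E\Big\|\sum_iA_i\Big\|_{\rm op}\lesssim\sqrt{v\log(2q)}+\log(2q)\big(\mathbb E\max_i\|A_i\|_{\rm op}^2\big)^{1/2},$$
where $v=\max\{\|\sum_i\mathbb EA_iA_i^*\|_{\rm op},\|\sum_i\mathbb EA_i^*A_i\|_{\rm op}\}$.

Apply this to the centered terms of the batch average of $YY^\top$. The batch size is $n^{1-o(1)}$. Inequality (17) with $k=2$ gives $v\le qn^{-1+o(1)}$. With $k=4$ it gives
$$\mathbb E\max_i\|A_i\|_{\rm op}^2\le\Big(\sum_i\mathbb E\|A_i\|_{\rm op}^4\Big)^{1/2}\le q^2n^{-3/2+o(1)}.$$
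Hence $\mathbb E\|\hat\Omega_j-\Omega_j\|_{\rm op}\le n^{-1/4+o(1)}$.

Let $E_j$ be the orthogonal complement of $V_j$ in $V_{j-1}\otimes W$. By Weyl's inequality, every unit $a\in E_j$ satisfies
$$a^\top\Omega_ja\le\varepsilon_j:=\frac{\tau^{2j}}{j!\,R}+2\|\hat\Omega_j-\Omega_j\|_{\rm op}.$$
The space $W^{\otimes l}$ is the orthogonal sum of $V_l$ and the spaces $E_j\otimes W^{\otimes(l-j)}$ for $1\le j\le l$. By Lemma 2(a), the component of $M_l$ in the $j$th of these has squared norm at most $j!\,\varepsilon_j\tau^{2(l-j)}$. Let $\bar M_l$ be the projection of $M_l$ on $V_l$. Since $j!/l!\le1/(l-j)!$,
$$\mathbb E\sum_{l\le J}\frac{|M_l-\bar M_l|^2}{l!}\le e^{\tau^2}\sum_{j\le J}\mathbb E\varepsilon_j\le n^{-1/4+o(1)}. \tag{18}$$

*Step 5: conclusion.* Three errors remain.

- By (16), the estimation error satisfies $\sum_{l\le J}\mathbb E|\hat M_l-\bar M_l|^2/l!\le Rn^{-1+o(1)}$.
- The terms of (6) beyond degree $J$ have squared norm at most $\sum_{l>J}\tau^{2l}/l!\le n^{-1+o(1)}$.
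- Over the stored $\zeta_k$, the function $\hat L$ has mean $\sum_{l\le J}\langle\hat M_l,H_l\rangle/l!$. Its $\gamma$-integrated variance is at most $n^{-1}\sum_{l\le J}2^l|\hat M_l|^2/l!$, whose expectation is at most $n^{-1+o(1)}$.

Together with (15) and (18), these give $\mathbb E\|\hat L-L\|_2^2\lesssim\delta+n^{-1/4+o(1)}$. Finally,
$$\mathcal E_{\rm sq}(\hat\eta)=\frac12\int\frac{(\hat L_+-L)^2}{(1+L)(1+\hat L_+)^2}\,d\gamma\le\frac12\|\hat L-L\|_2^2.$$
This proves the risk bound. In the stated range of $n$, we have $n^{-1/4+\epsilon}\le\delta$ and $\ell\ge\log d$, so the bound matches Theorem 2. ∎

## References

Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning* 2.

Chen, X., Guntuboyina, A. and Zhang, Y. (2016). On Bayes risk lower bounds. *Journal of Machine Learning Research* 17.

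Diakonikolas, I. and Kane, D. M. (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics* 51.

Dou, Z., Fan, Z. and Zhou, H. H. (2024). Rates of estimation for high-dimensional multi-reference alignment. *Annals of Statistics* 52.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.

Green, B. (2005). A Szemerédi-type regularity lemma in abelian groups, with applications. *Geometric and Functional Analysis* 15.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Huang, H.-H., Chen, Y.-H. and Zhang, T. (2025). Cyclic-shift sparse Kronecker tensor classifier for signal-region detection in neuroimaging. arXiv:2505.12113.

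Ingster, Y. I., Pouet, C. and Tsybakov, A. B. (2009). Classification of sparse high-dimensional vectors. *Philosophical Transactions of the Royal Society A* 367.

Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *Proceedings of STOC*.

Misiakiewicz, T. and Mei, S. (2022). Learning with convolution and pooling operations in kernel methods. *Advances in Neural Information Processing Systems* 35.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis* 12.

Pajor, A. and Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society* 97.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.

Romanov, E., Bendory, T. and Ordentlich, O. (2021). Multi-reference alignment in high dimensions: sample complexity and phase transition. *SIAM Journal on Mathematics of Data Science* 3.

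Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*. Birkhäuser.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vardi, G., Shamir, O. and Srebro, N. (2022). The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

Wu, S. and Feng, L. (2023). Sparse Kronecker product decomposition: a general framework of signal region detection in image regression. *Journal of the Royal Statistical Society B* 85.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27.

Zhou, H., Li, L. and Zhu, H. (2013). Tensor regression with applications in neuroimaging data analysis. *Journal of the American Statistical Association* 108.
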